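# Super-Resolution Down to Half the Rayleigh Length: Exact Recovery by the Error Function and the Sharp Noise Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable recovery of a long spike train from its Fourier coefficients up to frequency $f_c$ requires, in the worst case, a separation of one Rayleigh length $1/f_c$. We prove that for spikes on a grid with independent random amplitudes, the threshold is half a Rayleigh length, the same as when the locations are known. Above it, the global minimizer of the error function (ERF) model of Guo, Lou, Qin, and Yan recovers the signal exactly with high probability. Thus $(1+\varepsilon)s$ coefficients can replace Prony's $2s$ for $s$ spikes. We also determine how much noise can be tolerated. At a separation of $\gamma>1/2$ Rayleigh lengths and a large super-resolution factor $F$, almost all spikes can be located exactly at noise level $F^{-\alpha}$ if $\alpha>\max\{1,1/(2\gamma-1)\}$, and no method can do so for $\alpha$ below this value. The exponent is attained by a local search whose running time is polynomial for each fixed $F$.

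## 1 Introduction

An instrument with a finite aperture discards the high frequencies of what it observes. Super-resolution tries to undo this loss for objects made of point sources. In the standard discrete model, a real vector with $s$ spikes lives on a periodic grid of $N$ points, and the data are its $m=2f_c+1$ lowest Fourier coefficients. Two numbers govern the difficulty. One is the *super-resolution factor* $F=N/m$. The other is the *minimum separation factor* (MSF), the smallest distance between two spikes in units of the Rayleigh length, which is $N/f_c$ grid steps.

For large $f_c$, $L_1$ minimization is exact when MSF $\ge2$ [5], and even when MSF $\ge1.26$ [11]. Prony's method needs $s\le f_c$. Moitra [14] proved that the matrix pencil method is stable above MSF $=1$, and that below this value some pairs of signals can be distinguished only at exponentially small noise. The worst-case theory below the Rayleigh length gives a noise amplification of order $F^{2k-1}$ for clusters of $k$ spikes [2, 7, 8]. This is of no use for a long train in which every gap is too short.

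Guo, Lou, Qin, and Yan [12] proposed the ERF regularization
$$J_\sigma(\mathbf z)=\sum_t\Phi_\sigma(|z_t|),\qquad \Phi_\sigma(u)=\int_0^u e^{-\tau^2/\sigma^2}\,d\tau .$$
They tested it on random spike trains with MSF between $0.62$ and $1.2$, and found it well ahead of $L_1$. Their recovery guarantee is a null space property that covers all $s$-sparse vectors at once, so it cannot hold when $s>f_c$. Their experiment raises two questions. How small can the MSF be for a *typical* signal, and how much noise can be tolerated there?

We answer both questions. The support is arbitrary, and only the amplitudes are random. Write $\Delta$ for the separation in units of $N/m$ grid steps, so that $\Delta\approx2\,\mathrm{MSF}$, and put
$$\alpha^*(\Delta)=\max\Big\{1,\frac1{\Delta-1}\Big\}\quad(\Delta>1),\qquad \alpha^*(\Delta)=\infty\quad(\Delta\le1).$$
Our contributions are the following.

(a) For every $\Delta>1$ and every $F$, the constrained ERF model with a polynomially small $\sigma$ is exact with high probability. Under polynomially small noise, the unconstrained model reproduces the oracle estimator (Theorem 1). This extends to all dimensions (Theorem 2). In contrast, $L_1$ minimization fails on equispaced trains with random signs when $1<\Delta<3/2$ (Proposition 1).

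(b) The critical noise level for locating almost all spikes is $F^{-\alpha^*(\Delta)+o(1)}$ (Theorems 3 and 5). The exponent is independent of the number of spikes, and it is finite throughout $1/2<\mathrm{MSF}\le1$.

(c) For bounded $F$ and every $\Delta>1$, a polynomial-time algorithm recovers the signal exactly from noise-free data, and stably from noisy data (Theorem 4).

It has long been known that $s+1$ exact measurements can determine almost every $s$-sparse vector; see, e.g., [10]. Stable versions were proved for random matrices [18], and efficient ones for specially designed random matrices [9]. For consecutive Fourier coefficients, Parvaresh and Hassibi [16] used Reed–Solomon list decoding to pass Prony's bound. List decoding up to capacity has recently been achieved over prime fields [4, 13]. These decoding results concern exact data. To our knowledge, no stability guarantee was known for the low-pass Fourier matrix in the range $m/2<s<m$.

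Section 2 sets up the model and the tools. Section 3 analyzes the ERF model, Section 4 presents the algorithm, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Preliminaries

Vectors and matrices are in bold. For a function $g$, the vector $g\mathbf z$ has entries $g(t)z_t$. We write $|S|$ for the size of a finite set and $|I|$ for the length of an arc. For a sensing matrix $\mathbf A$, let
$$V_T=\{\mathbf A\mathbf z:\ \mathbf z\text{ real},\ \operatorname{supp}\mathbf z\subseteq T\}.$$

### 2.1 Super-resolution model

Let $\mathbb T=\mathbb R/m\mathbb Z$, with wrap-around distance $|t-u|$. The grid is $\Gamma=\{j/F:0\le j<N\}$, where $N\ge m$. The data are
$$\mathbf b=\mathbf A\mathbf x+\mathbf e,\qquad A_{k,t}=m^{-1/2}e^{-2\pi ikt/m}\quad(|k|\le f_c,\ t\in\Gamma).$$
*Gaussian noise of level $\nu$* means $\mathbf e=\nu\boldsymbol\xi$, where the $\xi_k$ are independent standard complex Gaussians.

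**Definition 1.** A set is *$\Delta$-separated* if its distinct points are at distance at least $\Delta$. A *random spike train* on a fixed set $S\subseteq\Gamma$ is a real vector $\mathbf x$ supported on $S$ whose entries on $S$ are independent, have densities bounded by $B$, and satisfy $\mathbb E|x_t|\le B$. We put $s=|S|$.

A minimum distance of $\Delta$ corresponds to MSF $=\Delta f_c/m$. Definition 1 covers Gaussian amplitudes, as well as any bounded amplitudes after a small random perturbation.

The Montgomery–Vaughan inequality [15] implies that, for $\Delta$-separated $S$,
$$\|\mathbf A_S\mathbf h\|_2^2\ge(1-1/\Delta)\|\mathbf h\|_2^2. \tag{1}$$

A *polynomial* will mean $p(t)=\sum_kc_ke^{2\pi ikt/m}$, with norm given by $\|p\|^2=\int_{\mathbb T}|p|^2=m\sum_k|c_k|^2$. If $\deg p\le f_c$, then $\|p'\|\le\pi\|p\|$, and the Cauchy–Schwarz inequality gives
$$\Big|\sum_tz_tp(t)\Big|\le\|p\|\,\|\mathbf A\mathbf z\|_2,\qquad \|p\|_\infty\le\sum_k|c_k|\le\|p\|. \tag{2}$$

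In Sections 2–4 we fix $\Delta>1$ and set
$$0<\theta<\min\{1,\Delta-1\},\qquad\beta=\frac{1+\theta}{\Delta}<1,\qquad D=\Big\lfloor\frac{(1-\beta)m}{10}\Big\rfloor .$$
Unless stated otherwise, the constants $c,C>0$ depend only on $\Delta,\theta,B$, and $m$ is sufficiently large in terms of them. Let $\mathbf A'$ consist of the rows of $\mathbf A$ with $|k|\le f_c-D$. Then (2) also holds with $\mathbf A'$ when $\deg p\le f_c-D$.

### 2.2 Test polynomials

The Dirichlet kernel $K_h$ of degree $h$, normalized by $K_h(0)=1$, satisfies
$$|K_h(u)|\le\min\Big\{1,\frac{m}{2(2h+1)|u|}\Big\}. \tag{3}$$

Call a multiset $X\subset\mathbb T$ *$R$-regular* if $|X\cap I|\le\beta|I|+R$ for every arc $I$, including $I=\mathbb T$. The first lemma is a periodic version of a classical construction from Beurling's interpolation theory [3].

**Lemma 1.** *Let $X$ be $R$-regular, $t_0\in\mathbb T$, and $m\ge m_0(\beta,R)$. There is a real polynomial $p$ of degree at most $f_c-2D$ that vanishes on $X$, with multiplicities, and satisfies*
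$$\|p\|\le1,\qquad|p(t_0)|\ge c(\beta,R)\prod_{v\in X}\min\{1,|t_0-v|\}.$$

*Proof.* Constants in this proof may depend on $R$. We first complete $X$ to a nearly equispaced multiset. Take a lattice of $n$ equispaced points, where $n$ is even and $\beta m+R\le n<\beta m+R+2$. Join each $v\in X$ to the lattice points in $[v,v+R']$, where $R'=(R+1)/\beta$.

Consider the union of these arcs over a sub-multiset of $X$. If it is all of $\mathbb T$, it contains $n\ge|X|$ lattice points. Otherwise each component $J$ contains at least $\beta|J|-1$ lattice points, and arises from at most $\beta(|J|-R')+R=\beta|J|-1$ points of $X$. By Hall's theorem, $X$ can be matched into the lattice.

Let $Y$ consist of $X$ and the unmatched lattice points, where any unmatched point within distance $1$ of $t_0$ is moved to $t_0+1$. Then $Y$ is a bounded displacement of the lattice, so
$$\big|\,|Y\cap I|-n|I|/m\,\big|\le C\quad\text{for all arcs }I. \tag{4}$$

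Define
$$P(t)=\prod_{y\in Y}\sin\frac{\pi(t-y)}m,\qquad\psi(u)=\log\sin\frac{\pi\max\{1,|u|\}}m,\qquad U(t)=\sum_{y\in Y}\psi(t-y).$$
Then $P$ is a real polynomial of degree $n/2$ and $|P|\le e^U$. Concavity of the sine gives
$$|P(t_0)|\ge e^{U(t_0)}\prod_{v\in X}\min\{1,|t_0-v|\}.$$

For $|u|>1$ we have $|\psi'(u)|\le1/|u|$ and $|\psi''(u)|\le C/|u|^2$. Put $h=|t-t_0|$. Using the first bound where $|y-t_0|\le2h+2$ and the second elsewhere, we find that $y\mapsto\psi(t-y)-\psi(t_0-y)$ has total variation at most $C\log(2+h)$. This function has mean zero. Integration by parts and (4) therefore give $U(t)-U(t_0)\le C_1\log(2+h)$.

Let $j=\lceil C_1\rceil+1$. By (3), the polynomial
$$e^{-U(t_0)}P(t)\,K_{\lfloor D/j\rfloor}(t-t_0)^j$$
is bounded in modulus by $C/(1+|t-t_0|)$, so its norm is at most $C$. Its degree is at most $n/2+D\le f_c-2D$. Dividing by $C$ gives $p$. ∎

Two $\Delta$-separated sets together may be too dense for Lemma 1. There is room, however, for one of them and a fraction $\theta$ of the other.

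**Lemma 2.** *Every $\Delta$-separated set $S$ has a random subset $S'$ that contains each point of $S$ with probability $\theta$, and such that the multiset union of $S'$ with any $\Delta$-separated set is always $4$-regular.*

*Proof.* List $S$ in circular order and draw $u$ uniformly from $[0,1)$. Keep the $i$-th point if $\lfloor i\theta+u\rfloor>\lfloor(i-1)\theta+u\rfloor$. Among $k$ consecutive indices, at most $\theta k+1$ are kept. An arc $I$ contains at most $|I|/\Delta+1$ points of $S$, in at most two runs of indices. Hence $|S'\cap I|\le\theta|I|/\Delta+3$. ∎

Next we need flat windows. The construction by powers of a kernel is standard in sparse Fourier algorithms; see, e.g., [6].

**Lemma 3.** *There is $C_0\ge1$ with the following property. For $0<\delta\le1/2$, $\ell\ge C_0\log(1/\delta)$, and any arc $I$, there is a polynomial $g$ of degree at most $D$ such that $0\le g\le1$, $g\ge1/2$ on $I$, $\int g\le|I|+\ell$, and*
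$$\sum_{t\in S:\ \operatorname{dist}(t,I)>\ell}g(t)\le\delta\quad\text{for every $1$-separated }S.$$

*Proof.* Let $j=\lfloor\ell D/4m\rfloor$, so that $j\ge\max\{2,c\ell\}$ when $C_0$ is large. Let $K=K_{\lfloor D/2j\rfloor}$. By (3), $|K(u)|\le\ell/(4|u|)$, and by (2), $\int K^{2j}\ge1$.

Let $g$ be the convolution of the probability density $K^{2j}/\int K^{2j}$ with the indicator of the $\ell/2$-neighborhood of $I$. For $h\ge\ell/2$, the mass of this density outside $[-h,h]$ is at most
$$2h\Big(\frac{\ell}{4h}\Big)^{2j}\le\frac{4^{-j}\ell^3}{4h^2}.$$
Thus $1-g\le4^{-j}\ell$ on $I$, and the sum in the statement is at most $C4^{-j}\ell^2$. Both are at most $\delta$ when $C_0$ is large. ∎

The randomness of the amplitudes enters through the following observation.

**Lemma 4.** *Let $\mathbf x$ be a random spike train on $S$, and let $t_1,\dots,t_k\in S$ be distinct. Let $q_1,\dots,q_k$ be fixed functions with $q_i(t_i)\ne0$ and $q_i(t_j)=0$ for $j<i$. Then*
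$$\mathbb P\Big(\Big|\sum_tx_tq_i(t)\Big|\le r\text{ for all }i\Big)\le\prod_{i=1}^k\frac{2Br}{|q_i(t_i)|}.$$

*Proof.* Condition on the other amplitudes, and reveal $x_{t_k},\dots,x_{t_1}$ in this order. The $i$-th inequality confines $x_{t_i}$ to an interval of length at most $2r/|q_i(t_i)|$, determined by the amplitudes already revealed. ∎

## 3 The ERF regularization

We study the two formulations of [12], with the regularization weight of the second set to $\sigma$:
$$\min_{\mathbf z}\ J_\sigma(\mathbf z)\quad\text{s.t.}\quad\mathbf A\mathbf z=\mathbf b, \tag{5}$$
$$\min_{\mathbf z}\ \sigma J_\sigma(\mathbf z)+\tfrac12\|\mathbf A\mathbf z-\mathbf b\|_2^2. \tag{6}$$
Both range over all real vectors, with no separation constraint. The *oracle solution* $\mathbf x^{\rm or}$ is the real least-squares solution on the true support.

### 3.1 Properties

We replace the null space property by a condition on a single signal.

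**Definition 2.** A vector $\mathbf x$ with support $S$ is *$r$-isolated* if $\|\mathbf A_S\mathbf h\|_2\ge r\|\mathbf h\|_2$ for all real $\mathbf h$, and $\operatorname{dist}(\mathbf A\mathbf x,V_T)>r$ for all $T\ne S$ with $|T|\le|S|$.

**Lemma 5.** *Let $\mathbf A$ be any matrix with $n$ unit columns. Suppose that $\mathbf x$ is $r$-isolated, where $r=n^{-a}$, $a>0$, and $n\ge n_0(a)$. Let $0<\sigma\le r/n^2$.*

(a) *If $\mathbf e=\mathbf 0$, then $\mathbf x$ is the unique solution of (5).*

(b) *If $\|\mathbf e\|_2\le\sigma/2$, then (6) has a minimizer. Every minimizer $\mathbf z$ has support $S$ and satisfies $\|\mathbf z-\mathbf x^{\rm or}\|_2\le\sigma e^{-n}$.*

*Proof.* Put $\Phi_\infty=\sigma\sqrt\pi/2$ and $\omega=e^{-n^4/4}$, and recall that $\Phi_\sigma(u)\ge\Phi_\infty(1-e^{-u^2/\sigma^2})$ for $u\ge0$. Consider any $\mathbf z$ with
$$J_\sigma(\mathbf z)\le(s+\tfrac14)\Phi_\infty,\qquad\|\mathbf A(\mathbf z-\mathbf x)\|_2\le r/4. \tag{7}$$

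The set $T=\{t:|z_t|>\sigma\sqrt n\}$ satisfies $|T|(1-e^{-n})\le s+1/4$, so $|T|\le s$. Deleting the entries outside $T$ changes $\mathbf A\mathbf z$ by at most $n^{3/2}\sigma\le r/4$. The truncated vector therefore fits $\mathbf A\mathbf x$ within $r/2$, and isolation forces $T=S$.

Isolation applied to $S\setminus\{t\}$ now gives $|z_t|>r/2$ and $|x_t|>r$ for $t\in S$. On $[r/2,\infty)$ we have $\Phi_\sigma'\le\omega$ and $\Phi_\sigma\ge(1-\omega)\Phi_\infty$. Consequently
$$J_\sigma(\mathbf z_{S^c})\le(\tfrac14+n\omega)\Phi_\infty<\Phi_\sigma(\sigma/2).$$
So all entries outside $S$ have modulus below $\sigma/2$, where $\Phi_\sigma'>3/4$.

(a) Let $\mathbf z=\mathbf x+\mathbf h$ be feasible with $J_\sigma(\mathbf z)\le J_\sigma(\mathbf x)$. Then (7) holds, and
$$\tfrac34\|\mathbf h_{S^c}\|_1\le J_\sigma(\mathbf z_{S^c})\le J_\sigma(\mathbf x_S)-J_\sigma(\mathbf z_S)\le\omega\|\mathbf h_S\|_1\le\frac{\omega\sqrt n}{r}\|\mathbf h_{S^c}\|_1.$$
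The last step uses $\mathbf A_S\mathbf h_S=-\mathbf A_{S^c}\mathbf h_{S^c}$. Hence $\mathbf h_{S^c}=\mathbf 0$, and then $\mathbf h=\mathbf 0$.

(b) The objective at $\mathbf x$ is at most $\sigma s\Phi_\infty+\sigma^2/8$. Any $\mathbf z$ that does at least as well has $J_\sigma(\mathbf z)\le s\Phi_\infty+\sigma/8$ and $\|\mathbf A(\mathbf z-\mathbf x)\|_2\le2\sigma\sqrt n$, so it satisfies (7). These vectors form a bounded set, because their entries outside $S$ are bounded and $\mathbf A_S$ is injective. Thus a minimizer $\mathbf z$ exists.

Since $J_\sigma(\mathbf z)\ge s(1-\omega)\Phi_\infty$, we get $\|\mathbf A\mathbf z-\mathbf b\|_2<3\sigma/4$. At a nonzero entry, stationarity requires $\sigma\Phi_\sigma'(|z_t|)\le\|\mathbf A\mathbf z-\mathbf b\|_2$, which is impossible outside $S$. On $S$, stationarity bounds each entry of $\operatorname{Re}(\mathbf A_S^*\mathbf A_S)(\mathbf z-\mathbf x^{\rm or})_S$ by $\sigma\omega$. Therefore $\|\mathbf z-\mathbf x^{\rm or}\|_2\le\sigma\omega\sqrt n/r^2\le\sigma e^{-n}$. ∎

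### 3.2 Exact recovery guarantee

We prove isolation by a union bound over competing supports, as is done for Gaussian matrices [1]. Here the matrix is deterministic, and a competitor $T$ may contain dense clusters, to which Lemma 1 does not apply. We interpolate on the true support instead, and use spare derivative values to create zeros on $T$.

**Lemma 6.** *Let $S\subseteq\Gamma$ be $\Delta$-separated, and let $T\subseteq\Gamma$ satisfy $|T\setminus S|<(1+\theta)|S\setminus T|$. Then there are $t\in S\setminus T$ and a polynomial $q$ of degree at most $f_c$ that vanishes on $T$ and satisfies $\|q\|\le1$ and $|q(t)|\ge cN^{-2}$.*

*Proof.* Let $M=S\setminus T$. Choose an outcome of Lemma 2 for which $M'=M\cap S'$ has at least $\theta|M|$ points. Let $X$ be the multiset $S$ with the points of $M'$ doubled. It is $4$-regular.

For $t\in M$, apply Lemma 1 to $X$ with all copies of $t$ removed. After scaling, we get a real $p_t$ with $p_t(t)=1$ and $\|p_t\|\le C$. For real coefficients, consider
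$$p(\tau)=\sum_{t\in M}\lambda_tp_t(\tau)+\sum_{t\in M'}\mu_tp_t(\tau)\sin\frac{2\pi D(\tau-t)}m .$$
This polynomial vanishes on $S\cap T$. Moreover,
$$p(t)=\lambda_t\quad(t\in M),\qquad p'(t)=\lambda_tp_t'(t)+\frac{2\pi D}{m}\mu_t\quad(t\in M'). \tag{8}$$

There are more coefficients than points in $T\setminus S$, so some nonzero choice makes $p$ vanish on all of $T$. By (8), we can normalize it so that
$$\max_{t\in M}\max\{|p(t)|,|p'(t)|\}=1,$$
and all coefficients are then at most $C$ in modulus. Thus $\|p\|\le CN$ and $\|p''\|_\infty\le C_2N$, where $C_2\ge1$.

Let $t$ attain the maximum and put $h=1/(2C_2N)$. If $|p(t)|\ge h/2$, take $q=p/\|p\|$.

Otherwise $|p'(t)|=1$ and $|p'|\ge1/2$ on $[t-h,t+h]$, so $p$ has a zero $u$ in this interval. The only grid point in the interval is $t$, hence $u\notin T$. The quotient
$$\tilde q(\tau)=\frac{p(\tau)}{e^{2\pi i(\tau-u)/m}-1}$$
is a polynomial of degree at most $f_c$ that still vanishes on $T$. Each of its coefficients is bounded by the sum of the moduli of the coefficients of $p$, so $\|\tilde q\|\le m\|p\|$ by (2). The mean value theorem gives $|\tilde q(t)|\ge m/4\pi$, and this holds by continuity if $u=t$. Take $q=\tilde q/\|\tilde q\|$. ∎

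**Theorem 1.** *Let $\Delta>1$, $\kappa>5+6\alpha^*(\Delta)$, and $N\ge m\ge m_0(\Delta,\kappa,B)$. Let $\mathbf x$ be a random spike train on any $\Delta$-separated set. With probability at least $1-2/N$, conclusions (a) and (b) of Lemma 5 hold, with $n=N$, for every $0<\sigma\le N^{-\kappa}$.*

*Proof.* Choose $\theta$ with $5+6/\theta\le\kappa$, and let $r=N^{-3-6/\theta}$. It suffices to show that $\mathbf x$ is $r$-isolated with the stated probability. The first requirement of Definition 2 follows from (1).

Fix $T\ne S$ with $|T|\le s$. Put $k=|S\setminus T|\ge1$, so that $|T\setminus S|\le k$. Apply Lemma 6, add the point it produces to $T$, and repeat. After $i$ steps the lemma still applies if $k<(1+\theta)(k-i)$. We therefore obtain at least $\theta k/2$ points $t_i\in S$ and polynomials $q_i$, where $q_i$ vanishes on $T\cup\{t_1,\dots,t_{i-1}\}$.

If $\operatorname{dist}(\mathbf A\mathbf x,V_T)\le r$, then $|\sum_tx_tq_i(t)|\le r$ for all $i$, by (2). Lemma 4 gives
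$$\mathbb P\big(\operatorname{dist}(\mathbf A\mathbf x,V_T)\le r\big)\le(CN^2r)^{\theta k/2}\le N^{-3k}.$$
There are at most $N^{2k}$ sets $T$ for each $k$, and $\sum_{k\ge1}N^{-k}\le2/N$. ∎

### 3.3 Higher dimensions

Division by a zero is special to one dimension. For bounded $F$, a different argument works in any dimension and needs no separation. It shows that the ERF model finds the support whenever the problem with *known* support is well conditioned at a slightly lower cutoff.

In this subsection $\mathbf A$ is the Fourier matrix of $\mathbb Z_N^d$ with rows $\|k\|_\infty\le f_c<N/2$ and $n=N^d$ unit columns. Let $\mathbf A^-$ consist of its rows with $\|k\|_\infty\le f_c-\delta N$.

**Theorem 2.** *For $d\ge1$ and $\delta,a>0$ there is $\kappa=\kappa(d,\delta,a)$ such that the following holds for $N\ge N_0(d,\delta,a,B)$. Suppose that $\|\mathbf A^-_S\mathbf h\|_2\ge n^{-a}\|\mathbf h\|_2$ for all real $\mathbf h$, and let $\mathbf x$ be a random spike train on $S$. With probability at least $1-2/n$, conclusions (a) and (b) of Lemma 5 hold for every $0<\sigma\le n^{-\kappa}$.*

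*Proof.* Let $K$ be the normalized Dirichlet kernel of period $N$ and degree $\lfloor\delta N/2d\rfloor$, and put $\chi(u)=\prod_{i=1}^dK(u_i)^{2d}$. Then $\chi(0)=1$, and the explicit formula for $K$ gives
$$0\le\chi(u)\le\min\{1-c_0,\ C\|u\|_\infty^{-2d}\}$$
at nonzero grid points, where $c_0\in(0,1)$ and $C$ depend only on $d,\delta$.

Fix $T\ne S$ with $|T|\le s$, and put $k=|S\setminus T|$. Let $E$ be a maximal $R$-separated subset of $T\setminus S$, so that $|E|\ge c_1|T\setminus S|$ with $c_1=(2R+1)^{-d}$. Take $R=R(d,\delta)$ so large that, for each $u$, the points $v\in E$ at distance at least $R/2$ from $u$ contribute at most $c_0/10$ to $\sum_v\chi(u-v)$.

By diagonal dominance, there are real coefficients with $|\lambda_v|\le(1-c_0/10)^{-1}$ such that
$$g=1-\sum_{v\in E}\lambda_v\chi(\cdot-v)$$
vanishes on $E$. At every other grid point, $|g-1|\le(1-0.9c_0)/(1-0.1c_0)\le1-c_0/2$.

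The frequencies of $g$ are at most $\delta N$. Hence $\mathbf A^-(g\mathbf h)$ is unchanged if $\mathbf h$ is replaced by its low-pass projection at cutoff $f_c$. Parseval's identity then gives $\|\mathbf A^-(g\mathbf h)\|_2\le2\|\mathbf A\mathbf h\|_2$.

Suppose that $\operatorname{dist}(\mathbf A\mathbf x,V_T)\le r$. Then $\mathbf A^-(g\mathbf x)$ is within $2r$ of the real span of the columns of $\mathbf A^-$ indexed by $T\setminus E$, and $|T\setminus E|\le s-c_1k$. Apply the pseudo-inverse of the real-linear map $\mathbf x_S\mapsto\mathbf A^-(g\mathbf x)$. It follows that $\mathbf x_S$ is within $Cn^ar$ of a fixed subspace of codimension $j\ge c_1k$.

Let the orthonormal rows of $\mathbf Q$ span the orthogonal complement of this subspace. By the Cauchy–Binet formula, $\mathbf Q$ has a $j\times j$ minor of modulus at least $n^{-j/2}$. Conditioning on the amplitudes outside this minor shows that $\mathbf Q\mathbf x_S$ has density at most $(B\sqrt n)^j$. The event therefore has probability at most $(CBn^{a+1/2}r)^j$. This is at most $n^{-3k}$ for $r=n^{-a-1-3/c_1}$. The union bound from Theorem 1 and Lemma 5 finish the proof. ∎

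For example, let $F$ be bounded and let $S$ lie in a product of $d$ sets that are $\Delta$-separated in the units of Section 2.1, with $\Delta>1$. Inequality (1) at the lower cutoff tensorizes and verifies the hypothesis for small $\delta$. So the number of spikes can approach the number of Fourier coefficients in every dimension.

## 4 Algorithms

We return to one dimension. Problems (5) and (6) are nonconvex, but low-pass data can be localized. If $g=\sum_l\hat g_le^{2\pi ilt/m}$ has degree at most $D$, define
$$(\mathbf G\mathbf b)_k=\sum_l\hat g_lb_{k-l},\qquad|k|\le f_c-D .$$
Then $\mathbf G\mathbf A\mathbf x=\mathbf A'(g\mathbf x)$. At the cost of a little bandwidth, we thus obtain the data of a short piece of the signal. On each piece we minimize the number of spikes, which is the limit of the rescaled ERF penalty as $\sigma\to0$ [12, Theorem 1].

> **Algorithm 1** (windowed search).
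>
> **Input:** $\mathbf b$, $\Delta$, $\theta$, a tolerance $0<\nu\le1/2$, and an integer $H\ge1$.
>
> 1. Set $\ell=\lceil3C_0\log(1/\nu)\rceil$ and $L=(2H+4)\ell$. We assume $m>L$.
> 2. Partition $\mathbb T$ into arcs with lengths in $[H\ell,2H\ell]$. Carry out steps 3–5 for each arc $I$.
> 3. Let $I_1$ and $I_2$ be the $\ell$- and $2\ell$-neighborhoods of $I$. Let $g$ be the window of Lemma 3 for $I_1$, with $\delta=\nu^3$, and compute $\mathbf G\mathbf b$.
> 4. Find a sparsest real $\mathbf z$ with $\Delta$-separated support in $I_2\cap\Gamma$ such that $\|\mathbf A'\mathbf z-\mathbf G\mathbf b\|_2\le3\nu\sqrt L$. If none exists, set $\mathbf z=\mathbf 0$.
> 5. Set $\hat x_t=z_t/g(t)$ for $t\in I\cap\Gamma$.
>
> **Output:** $\hat{\mathbf x}$.

A separated set has at most one point in each unit interval. Step 4 therefore requires at most $(3F)^{L+1}$ least-squares problems, and the total cost is $O(N^3(3F)^{L+1})$ arithmetic operations.

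Throughout this section, $\mathbf x$ is a random spike train on an arbitrary $\Delta$-separated set $S$, and the noise is Gaussian of level at most $\nu$. Put $r=5\nu\sqrt L$.

**Lemma 7.** *Suppose that $Fr^\theta\le1$. Fix an arc $I$ of the partition and an integer $k\ge1$. Except with probability*
$$C\nu^2+C^LF^{2\ell+2}(Fr^\theta)^k,$$
*the vector $\mathbf z$ of step 4 and its support $T$ satisfy*
$$\|\mathbf A'(\mathbf z-g\mathbf x)\|_2\le r,\qquad|(S\cap I_1)\setminus T|<k,\qquad|T\setminus S|<k+2\ell+2 .$$

*Proof.* The matrix $\mathbf G$ has operator norm at most $\|g\|_\infty\le1$, and its squared Frobenius norm is at most $\int g^2\le L$. Gaussian concentration gives $\|\mathbf G\mathbf e\|_2\le2\nu\sqrt L$, except with probability $e^{-L}\le\nu^2$. By Lemma 3 and Markov's inequality, $\sum_{t\notin I_2}g(t)|x_t|\le\nu$, except with probability $B\nu^2$.

Outside these events, the restriction of $g\mathbf x$ to $I_2$ is feasible in step 4. Hence
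$$|T|\le|S\cap I_2|,\qquad\|\mathbf A'(\mathbf z-g\mathbf x)\|_2\le r. \tag{9}$$

Now fix any $\Delta$-separated $T\subseteq I_2\cap\Gamma$ with $|T|\le|S\cap I_2|$. Let $M=(S\cap I_1)\setminus T$ be the missed spikes and $E=T\setminus S$ the false ones. Then
$$|E|\le|(S\cap I_2)\setminus T|\le|M|+2\ell+2. \tag{10}$$
Let $P_T$ be the probability that (9) holds for some $\mathbf z$ supported on $T$. It remains to bound the sum of $P_T$ over all $T$ with $|M|\ge k$.

For $t\in M$ put $d_t=\min\{1,\operatorname{dist}(t,T)\}$. Fix an outcome $S'$ of Lemma 2. For $t\in M\cap S'$, Lemma 1 gives a polynomial $p_t$ of norm at most $1$ that vanishes on $T$ and at the other points of $M\cap S'$. At most two of these prescribed zeros are within distance $1$ of $t$. They belong to $T$, and only one can be closer than $1/2$. Thus $|p_t(t)|\ge cd_t$.

By (2) and Lemma 4, applied to the functions $gp_t$,
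$$P_T\le\prod_{t\in M\cap S'}\frac{Cr}{d_t}.$$
This holds for every outcome $S'$. Averaging the logarithm of the right side over $S'$ yields
$$P_T\le\prod_{t\in M}\Big(\frac{Cr}{d_t}\Big)^{\theta}. \tag{11}$$

For $v\in\Gamma\setminus S$ define $w(v)=\min\{1,\operatorname{dist}(v,S)\}^{-\theta}\ge1$. If $d_t<1/2$, the point $v$ of $T$ nearest to $t$ lies in $E$ and has $w(v)=d_t^{-\theta}$. Different such $t$ give different $v$. Combining this with (10) and (11), we obtain for $|M|\ge k$
$$P_T\le C^Lr^{\theta|M|}\prod_{v\in E}w(v)\le C^LF^{2\ell+2}(Fr^\theta)^k\prod_{v\in E}\frac{w(v)}F .$$

Since $\theta<1$, we have $\sum_{1\le j\le F}(j/F)^{-\theta}\le CF$. The sum of $w$ over $(I_2\cap\Gamma)\setminus S$ is therefore at most $CFL$, and
$$\sum_E\prod_{v\in E}\frac{w(v)}F\le\prod_v\Big(1+\frac{w(v)}F\Big)\le e^{CL}.$$
Finally, there are at most $2^{L+1}$ choices for $T\cap S$. ∎

### 4.1 Large super-resolution factor

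In Lemma 7, each misplaced spike contributes a factor $F$ for its possible locations and a factor $r^\theta$ for its probability. Their balance determines the noise exponent.

**Theorem 3.** *Let $\Delta>1$ and $\alpha>\alpha^*(\Delta)$, and fix $\theta\in(1/\alpha,1/\alpha^*(\Delta))$. There is $C=C(\Delta,\alpha,\theta,B)$ such that the following holds when $F\ge C$ and $m\ge C\log^2F$. If the noise level is at most $\nu=F^{-\alpha}$, then Algorithm 1 with $H=\lceil\log F\rceil$ uses at most $N^3e^{C\log^3F}$ operations and satisfies*
$$\mathbb E\,\big|\operatorname{supp}\hat{\mathbf x}\ \triangle\ S\big|\le\frac{Cm}{\log F}.$$

*Proof.* Here $\ell$ is of order $\log F$ and $L$ is of order $\log^2F$, which gives the cost. Since $\alpha\theta>1$, we have $Fr^\theta\le F^{-c}$ for large $F$. Also $C^LF^{2\ell+2}\le F^{C\ell}$.

Take $k$ to be a large constant multiple of $\ell$ in Lemma 7. Except with probability $C\nu^2$, an arc then contains at most $C\ell$ errors. It never contains more than $2(L+1)$. The expected number of errors per arc is thus at most $C\ell$, and there are at most $m/(H\ell)$ arcs. ∎

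### 4.2 Bounded super-resolution factor

When $F$ is bounded, each window misses only a bounded number of spikes. One more interpolation then controls every entry.

**Theorem 4.** *Let $\Delta>1$ and $F\le F_0$, and let constants depend also on $F_0$. Suppose that $\nu\le1/C$, $m\ge C\log(1/\nu)$, and the noise level is at most $\nu$. Algorithm 1 with $H=1$ uses at most $N^3\nu^{-C}$ operations. For each arc $I$, with probability at least $1-C\nu^2$,*
$$\max_{t\in I\cap\Gamma}|\hat x_t-x_t|\le\eta:=C\nu\sqrt{\log(1/\nu)} .$$
*Moreover, $\{t:|\hat x_t|>\eta\}=S$ with probability at least $1-Cm\eta$.*

*Proof.* Now $L=6\ell$, which gives the cost and $C^LF^{2\ell+2}\le\nu^{-C}$. For small $\nu$ we also have $Fr^\theta\le\nu^{\theta/2}$. So Lemma 7 holds with a constant $k$ and exceptional probability $C\nu^2$. Outside the exceptional event, the set $X=T\cup(S\cap I_1)$ is $(k+1)$-regular.

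Let $g_0$ be the window of Lemma 3 for $I$, with $\delta=\nu^3$. Except with probability $B\nu^2$, we have $\sum_{t\notin I_1}g_0(t)|x_t|\le\nu$.

Given $t_0\in I\cap\Gamma$, apply Lemma 1 to $X\setminus\{t_0\}$. At most four of its points lie within distance $1$ of $t_0$, so the resulting polynomial has $|p(t_0)|\ge cF_0^{-4}$. The product $g_0p$ has degree at most $f_c-D$ and norm at most $1$. Testing $\mathbf z-g\mathbf x$ against it in (2) gives
$$|z_{t_0}-g(t_0)x_{t_0}|\;g_0(t_0)\,|p(t_0)|\le r+\sum_{t\notin I_1}g_0(t)|x_t|\le r+\nu .$$
Since $g(t_0),g_0(t_0)\ge1/2$, the error bound follows.

For the last claim, take a union bound over the arcs, and note that $\mathbb P(\min_{t\in S}|x_t|\le2\eta)\le4Bs\eta$. ∎

In particular, take $\nu=N^{-3}$ and finish with least squares on the detected support. With probability $1-O(1/N)$, this returns the oracle solution in polynomial time. For noise-free data it returns $\mathbf x$, and hence, by Theorem 1, the global minimizer of the nonconvex problem (5).

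## 5 Lower bounds

### 5.1 Noise-free case

The condition $\Delta>1$ cannot be replaced by a smaller threshold. For $\Delta<1$, a fine grid contains $\Delta$-separated sets with $s>m$. The data consist of $m$ real numbers, so the amplitudes are not determined even when $S$ is known.

Some assumption on the amplitudes is also necessary when $s>f_c$. If $s$ divides $N$, a train of $s$ equal, equispaced spikes has the same data as each of its translates.

The next result shows that $L_1$ minimization does not reach the threshold.

**Proposition 1.** *Let $\mathbf x$ have a $\Delta$-separated support with $\Delta>1$, and entries of both signs. Let $j$ be the number of cyclically adjacent pairs of spikes with equal signs. If $s+j>2f_c$, then $\mathbf x$ does not minimize $\|\mathbf z\|_1$ subject to $\mathbf A\mathbf z=\mathbf A\mathbf x$.*

*Proof.* Otherwise duality gives a real polynomial $p$ of degree at most $f_c$ with $|p|\le1$ on $\Gamma$ and $p(t)=\operatorname{sign}(x_t)$ on $S$. It is not constant. At distance less than $1/F$ from each positive spike it has a local maximum, and likewise a local minimum near each negative spike. These points are distinct, because spikes are at least two grid steps apart. Between two consecutive ones of the same type lies another critical point. Thus $p'$ has at least $s+j$ zeros, whereas it can have at most $2f_c$. ∎

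For independent symmetric amplitudes, $j/s\to1/2$ in probability. An equispaced train filling the circle has $s=m/\Delta$. So $L_1$ minimization fails on such trains with probability tending to one when $1<\Delta<3/2$, that is, for MSF between $1/2$ and $3/4$.

### 5.2 Noisy case

We now show that the exponent of Theorem 3 is optimal. The entropy argument is of the type used by Reeves and Gastpar [17] for random matrices.

**Theorem 5.** *Let $\Delta>0$ and $0<\alpha<\alpha^*(\Delta)$. Take standard Gaussian amplitudes and Gaussian noise of level $\nu=F^{-\alpha}$. There is $c=c(\Delta,\alpha)>0$ such that, for all sufficiently large $F$ and $m$ and every estimator $\hat S$, some $\Delta$-separated $S$ satisfies $\mathbb E|\hat S\,\triangle\,S|\ge cm$.*

*Proof.* Choose $\Delta_2>\Delta_1>\max\{\Delta,1\}$. If $\alpha\ge1$, we can and do require $\alpha(\Delta_2-1)<1$. Put $s=\lfloor m/\Delta_2\rfloor$ and $q=\lfloor(\Delta_2-\Delta_1)F/2\rfloor$.

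For $0\le i<s$, select $2q$ consecutive grid points in $[i\Delta_2,\ i\Delta_2+\Delta_2-\Delta_1]$, and draw $t_i$ uniformly and independently from them. The set $S=\{t_i\}$ is $\Delta_1$-separated. Let $\hat t_i$ be the point of $\hat S$ in the $i$-th group if there is exactly one, and an arbitrary point of the group otherwise. The number of wrong guesses is at most $|\hat S\triangle S|$. It suffices to bound the average probability of a wrong guess away from zero.

*Case $\alpha<1$.* Split each group into adjacent pairs. Reveal the pair containing $t_i$, all other locations, and all amplitudes. The means of $\mathbf b$ under the two remaining hypotheses differ in norm by at most $\pi|x_{t_i}|/F$. Since $F\nu\to\infty$, the probability of a wrong guess is at least $1/2-o(1)$.

*Case $\alpha\ge1$.* The vector $\mathbf A\mathbf x$ lies in the real $m$-dimensional space of conjugate-symmetric vectors. The projection $\mathbf y$ of $\mathbf b$ onto this space is a sufficient statistic. Since $\mathbb E\|\mathbf y\|_2^2\le2m$, its differential entropy is at most $Cm$.

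Given $S$, the vector $\mathbf y$ is Gaussian. By (1), its covariance has $s$ eigenvalues at least $1-1/\Delta_1$, and the other $m-s$ equal $\nu^2/2$. The mutual information therefore satisfies
$$I(S;\mathbf y)\le(m-s)\,\alpha\log F+Cm .$$
On the other hand, independence and Fano's inequality give
$$I(S;\mathbf y)\ge\sum_iI(t_i;\mathbf y)\ge\sum_i\big(\mathbb P(\hat t_i=t_i)\log(2q)-\log2\big).$$
As $\log(2q)=\log F+O(1)$, the average probability of a correct guess is at most $\alpha(\Delta_2-1)+o(1)$. This is bounded away from one. ∎

At MSF $=0.62$, the smallest value tested in [12], Theorems 3 and 5 place the critical noise level at about $F^{-4.2}$, however long the train is.

## 6 Conclusions and future works

For spikes on a grid with random amplitudes, the resolution threshold is half the Rayleigh length. The global minimizer of the ERF model attains this threshold, while $L_1$ minimization does not. Between half a Rayleigh length and a full one, the exact noise exponent is $1/(2\,\mathrm{MSF}-1)$, and a windowed search achieves it.

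Three questions remain open. First, Theorem 1 concerns global minimizers, and we do not know how far the reweighted $L_1$ iteration of [12] reaches. Second, the sharp exponent is proved for Algorithm 1, which uses the separation; for the unrestricted ERF model we obtain only a polynomial noise tolerance. Third, the cost of Algorithm 1 grows faster than any power of $F$, and it is unclear whether this is necessary below the Rayleigh length.
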